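# No universal limit law for the maximum likelihood estimator with competing risks current status data

Claude

*Autonomous unpublished manuscript*

## Abstract

For current status data with competing risks, the nonparametric maximum likelihood estimator of a cumulative incidence function converges at rate $n^{1/3}$ in the smooth model. Maathuis and Hudgens suggested that its limit is not a parameter-dependent multiple of one universal random variable. We prove this. With two or more risks, the limit takes infinitely many shapes as the derivatives of the cumulative incidence functions vary, for any fixed positive values of these functions and of the survival probability. With $K$ risks and all parameters free, the limit can approach any weighted sum of $K$ independent Chernoff variables. We also show that the mean absolute value of the limit is at most $2.6$ times a local minimax lower bound for all estimators, whatever the number of risks. An explicit formula gives this bound up to a factor depending only on $K$. It shows that the naive estimator and the previously known lower bound can both be off by arbitrarily large factors.

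*Key words:* Chernoff distribution; Competing risk; Confidence interval; Current status data; Local minimax lower bound; Nonparametric maximum likelihood estimator.

## 1. Introduction

In a cross-sectional survey each subject is examined once. The examination shows whether an event has already happened and, if so, which of $K$ causes produced it. A sero-prevalence study that records age and HIV subtype is a typical case. The quantities of interest are the $K$ cumulative incidence functions.

The nonparametric maximum likelihood estimator for such data goes back to Hudgens et al. (2001) and Jewell et al. (2003). The latter paper also proposed a naive estimator that treats each cause separately. Under smoothness conditions, Groeneboom et al. (2008a,b) proved that both converge at rate $n^{1/3}$, and Malov (2019) obtained a uniform rate for the maximum likelihood estimator. The limit of the naive estimator is a multiple of Chernoff's distribution. The limit of the maximum likelihood estimator is known only through a system of $K$ convex minorants, each defined in terms of the others.

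Maathuis & Hudgens (2011) showed that this complication disappears at regular points when the observation times are discrete or grouped. For the smooth model, they suggested in their §4.2 that the limit cannot be factored into a scale constant and a universal random variable, so that no single table of quantiles would serve. Partly for this reason, they recommended the likelihood ratio intervals of Banerjee & Wellner (2001), applied to the naive estimator. We know of no proof of their suggestion. Later work on intervals for monotone functions, such as Groeneboom & Jongbloed (2015), uses likelihood ratios or smoothing instead.

We prove that no such factorization exists. When the other causes have small derivatives, of relative size $r$, the standardized limit for the first cause is close to Chernoff's distribution. However, the scale read from its tail exceeds the scale read from its variance by a relative amount of order at least $r^{1/2}$, so it is not exactly Chernoff's distribution. A second construction produces a $(K-1)$-parameter family of limiting shapes.

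We then ask how much is lost by using the naive estimator. Groeneboom et al. (2008a, Proposition 4.4) gave a local minimax lower bound, and in their Remark 4.5 left open whether its dependence on the underlying distribution is sharp. We show that it is not, and find the correct dependence. The maximum likelihood estimator attains the new bound up to an absolute constant, whereas the naive estimator can miss it by any factor.

Several tools are borrowed. The integration by parts in Lemma 1 adapts the uniqueness proof of Groeneboom et al. (2008b, Lemma 2.17), and Lemma 3 starts from their Proposition 2.4(b). Gaussian concentration is a familiar tool for constrained least squares; see, for example, Chatterjee (2014). The proof of Theorem 2 uses the switch relation of Groeneboom (1985). The lower bound is expressed through a modulus of continuity in the sense of Donoho & Liu (1991), localized at one distribution as in Cai & Low (2015).

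## 2. Model

### 2.1. Observations and estimators

Let $X$ be the event time and $Y\in\{1,\dots,K\}$ its cause, and put $F_{0k}(t)=\mathrm{pr}(X\le t,Y=k)$. The observation time $C$ has distribution $G$ and is independent of $(X,Y)$. We observe $n$ independent copies of $(C,\Delta)$, where $\Delta_k=1(X\le C,Y=k)$ for $k\le K$ and $\Delta_{K+1}=1(X>C)$. For a $K$-vector $x$, write
$$x_+=x_1+\dots+x_K,\qquad x_\bullet=x_2+\dots+x_K .$$
The maximum likelihood estimator $\hat F_n$ maximizes
$$\sum_{i=1}^n\Big[\sum_{k=1}^K\Delta_k^i\log F_k(C_i)+\Delta^i_{K+1}\log\{1-F_+(C_i)\}\Big]$$
over cumulative incidence functions with $F_+\le1$. The naive estimator $\tilde F_{nk}$ is the maximum likelihood estimator based on $(C,\Delta_k)$ alone.

Throughout we work in the *smooth model* at a point $t_0$. This means that $0<F_{0k}(t_0)<F_{0k}(\infty)$ for all $k$, and that $F_{01},\dots,F_{0K}$ and $G$ are continuously differentiable near $t_0$ with positive derivatives. The local parameters are
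$$p_k=F_{0k}(t_0),\qquad f_k=F_{0k}'(t_0),\qquad g=G'(t_0).$$
Any positive values with $p_+<1$ can occur. We set $p_{K+1}=1-p_+$ and $f_{K+1}=f_+$, while $p$ and $f$ denote $K$-vectors.

### 2.2. The limiting process

Define the $K\times K$ matrices
$$\Sigma=g^{-1}\{\mathrm{diag}(p)-pp^{T}\},\qquad A=\Sigma^{-1}=g\{\mathrm{diag}(1/p_k)+11^{T}/p_{K+1}\}.$$
Let $W$ be two-sided Brownian motion from zero with covariance $\Sigma$ per unit time, and let $V(t)=W(t)+ft^2/2$.

We use Theorems 1.7 and 1.8 and Corollary 2.2 of Groeneboom et al. (2008b). There is an almost surely unique vector $\hat H$ of convex functions, with right derivative $\hat F$, such that $D=A(V-\hat H)$ satisfies
$$D_k\ge0,\qquad \int D_k\,d\hat F_k=0\qquad(k=1,\dots,K) \tag{1}$$
and each $D_k$ has zeros tending to both $-\infty$ and $\infty$. These zeros are locally finite. Moreover, $n^{1/3}\{\hat F_n(t_0+n^{-1/3}t)-F_0(t_0)\}$ converges in distribution to $\hat F(t)$ in the Skorohod topology.

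Uniqueness makes $\hat H$ a measurable function of $W$. It also has three consequences for the error process $e(t)=\hat F(t)-ft$ and for $L=\hat F(0)$.

* *Stationarity.* Replacing $W$ by $W(s+\cdot)-W(s)$ replaces $\hat H(t)$ by $\hat H(s+t)-V(s)-fst$, and hence shifts $(e,D)$ by $s$. So $(e,D)$ is stationary. In particular, a fixed time is almost surely not a zero of any $D_k$, and $n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}\to L$ in distribution.
* *Symmetry.* Reversing time shows that $L$ and $-L$ have the same distribution.
* *Scaling.* Multiplying $f$ by $\lambda$ and $g$ by $\mu$ multiplies $L$ in distribution by $(\lambda/\mu)^{1/3}$.

Let $Z$ have Chernoff's distribution, that of the minimizer of $B(t)+t^2$ for standard two-sided Brownian motion $B$. Groeneboom (1989, Corollary 3.4) showed that
$$z^{-3}\log\mathrm{pr}(Z>z)\to-2/3,\qquad z\to\infty. \tag{2}$$
For $K=1$, $\hat H$ is the convex minorant of $V$, and $L$ is distributed as $(4\Sigma f)^{1/3}Z$. Hence the naive estimator $\tilde F_{nk}(t_0)$ has limit $\nu_kZ$, where $\nu_k=\{4p_k(1-p_k)f_k/g\}^{1/3}$.

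For functions $h,\phi:\mathbb R\to\mathbb R^K$, write $\langle h,\phi\rangle=\int h^TA\phi\,dt$ and $\|h\|^2=\langle h,h\rangle$. For a random variable $U$, write $\|U\|_q=(E|U|^q)^{1/q}$.

## 3. Local asymptotics of the maximum likelihood estimator

### 3.1. Comparison and concentration

Let $h$ be bounded and measurable with compact support. By the Cameron–Martin theorem, the laws of $W$ and $W+\int_0^\cdot h$ are equivalent. The solution for the shifted path is therefore defined almost surely, and we denote it by $\hat F^h$ and $D^h$. Lemma 1 controls the effect of the shift. Lemma 2 deduces moment bounds whose constants do not depend on the model. Both hold for every $K\ge1$. The proofs of all results are in Appendix 1.

**Lemma 1.** *Let $u=\hat F^h-\hat F$. Almost surely $\|u\|\le\|h\|$, and*
$$\|h-u\|^2\le\|h-(F^\circ-\hat F)\|^2+2\int D^T\,dF^\circ$$
*for every $F^\circ$ that has nondecreasing right-continuous components and equals $\hat F$ outside a compact interval.*

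**Lemma 2.** *The process $e$ has mean zero. If $\phi$ is bounded and measurable with compact support, then*
$$E\exp(\lambda\langle\phi,e\rangle)\le\exp(\lambda^2\|\phi\|^2/2)\quad(\lambda\in\mathbb R),\qquad E\langle\phi,e\rangle^2\le\|\phi\|^2 .$$
*For each $q\ge1$ there is a constant $a_q$, depending only on $q$, such that every vector $v$ with nonnegative entries satisfies*
$$\|v^TL\|_q\le a_q\{(v^T\Sigma v)(v^Tf)\}^{1/3}. \tag{3}$$

### 3.2. The limit has no universal shape

Let $K\ge2$, and put
$$\beta=\frac{p_1}{p_1+p_{K+1}},\qquad\sigma^2=\frac1{A_{11}}=\frac{p_1p_{K+1}}{g(p_1+p_{K+1})},\qquad f^*=f_1+\beta f_\bullet .$$
Then $V^*=V_1+\beta V_\bullet=\sigma^2(AV)_1$ is a Brownian motion with variance $\sigma^2$ per unit time, plus the drift $f^*t^2/2$. Since $A\Sigma$ is the identity, $V^*$ is independent of $(W_2,\dots,W_K)$.

Let $F^*$ be the right derivative of the convex minorant of $V^*$, and let $e^*(t)=F^*(t)-f^*t$. The pair $(e,e^*)$ is stationary, and $e^*(0)$ is distributed as $(4\sigma^2f^*)^{1/3}Z$.

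Lemma 3 shows that $L_1$ is close to $e^*(0)-\beta L_\bullet$ when the other causes vary slowly. Lemma 4 bounds the tail of $L_1$ from below.

**Lemma 3.** *Let $\rho=L_1+\beta L_\bullet-e^*(0)$, $b>0$ and $q\ge1$. A given interval of length $b$ contains no zero of $D_1$ with probability at most $\pi=\{2\|L_1\|_q/(f_1b)\}^q$. There is an event $\mathcal B$ with $\mathrm{pr}(\mathcal B^c)\le2\pi$ and $E(|\rho|1_{\mathcal B})\le2bf_\bullet$.*

**Lemma 4.** *Let $h$ be right-continuous and compactly supported, with finitely many linear pieces. Suppose that $h_1(0)>0$ and that $f_kt+h_k(t)$ is nondecreasing for each $k$. Then*
$$\liminf_{y\to\infty}y^{-3}\log\mathrm{pr}(L_1>y)\ge-\frac{\|h\|^2}{2h_1(0)^3}.$$

Comparing the variance and the tail gives the main result.

**Theorem 1.** *Fix $K\ge2$ and $p$, and let $r=f_\bullet/f_1$.*

(i) *As $r\to0$, $L_1/(4\sigma^2f_1)^{1/3}$ converges to $Z$ in distribution and in second moment.*

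(ii) *There is an $r_0>0$, depending only on $p$, such that for $r<r_0$ the variable $L_1$ is not distributed as $cZ$ for any constant $c$.*

By Theorem 1, the standardized laws converge to the standardized law of $Z$ without reaching it. They cannot therefore form a finite set.

**Corollary 1.** *For every $K\ge2$ and every $p$, the laws of $L_1/\|L_1\|_2$ obtained by varying $f$ form an infinite set. In particular, there is no random variable $Z_0$, even one depending on $K$ and $p$, such that $L_1$ is always distributed as a constant multiple of $Z_0$.*

### 3.3. Sums of Chernoff variables

The shapes in Theorem 1 are small perturbations of Chernoff's distribution. When $p$ also varies, a larger family appears.

**Theorem 2.** *Fix $K\ge2$ and $c_1,\dots,c_K>0$. For small $\varepsilon>0$ take*
$$g=\varepsilon,\qquad p_2=\dots=p_K=\varepsilon,\qquad p_{K+1}=\varepsilon^2,\qquad f_1=\frac{c_1^3}{4\varepsilon},\qquad f_j=\frac{c_j^3}{4}\quad(2\le j\le K).$$
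*As $\varepsilon\to0$, $(L_+,L_2,\dots,L_K)\to(c_1Z_1,\dots,c_KZ_K)$ in distribution, where the $Z_j$ are independent copies of $Z$. Consequently*
$$L_1\to c_1Z_1+\dots+c_KZ_K$$
*in distribution, and all moments converge.*

**Remark 1.** The law of $\sum c_jZ_j$ determines the weights up to order. Indeed, $Z$ is symmetric and not normal, so by Marcinkiewicz's theorem infinitely many of its even cumulants are nonzero. The law thus determines $\sum c_j^{2m}$ for infinitely many $m$, and these sums determine the weights. So the closure of the set of shapes contains a $(K-1)$-parameter family. Taking equal weights and then $K\to\infty$ shows that the standardized limit can be arbitrarily close to normal.

### 3.4. The size of the limit and a lower bound for all estimators

Let $\mathcal H$ be the set of functions $h$ with $\|h\|\le1$ such that each $h_j$ is Lipschitz with constant $f_j$. For $k\le K$ define
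$$\Omega_k=\sup_{h\in\mathcal H}h_k(0),\qquad \omega_{kj}=\Big\{\frac{\min(p_k,p_j)\,\min(f_k,f_j)}{g}\Big\}^{1/3},\qquad\omega_k=\max_{j\ne k}\omega_{kj},$$
where $j$ ranges over $\{1,\dots,K+1\}$.

**Theorem 3.** *In the smooth model, for every $K\ge1$ and $k\le K$, the following hold.*

(i) $E|L_k|\le\Omega_k$.

(ii) *There are two sequences $F_n^+$ and $F_n^-$ in the smooth model, within $O(n^{-1/3})$ of $F_0$ and contiguous to it, such that every sequence of estimators $T_n$ satisfies*
$$\liminf_{n\to\infty}\,n^{1/3}\max_{\pm}E_{F_n^\pm}\big|T_n-F^\pm_{nk}(t_0)\big|\ge0.39\,\Omega_k .$$

(iii) $0.9\,\omega_k\le\Omega_k\le6K\omega_k$.

Thus $E|L_k|$ is less than $2.6$ times the lower bound in (ii), for all $K$ and all parameter values. Part (i) concerns the limit law at $F_0$. The behaviour of $\hat F_n$ under $F_n^\pm$ is covered by Corollary 2(ii) below.

The formula for $\omega_k$ has a simple reading. Probability added to status $k$ must be taken from another status $j$. The rarer of the two limits how much can be moved without detection, and the flatter of the two limits how short an interval can be used.

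**Remark 2.** The lower bound of Groeneboom et al. (2008a, Proposition 4.4) for absolute error is an absolute constant times $\{(g/f_k)(1/p_k+1/p_{K+1})\}^{-1/3}$. This expression is within a factor $2^{1/3}$ of $\omega_{k,K+1}$, so it accounts only for exchanges with the survivors.

**Example 1.** Take $K=2$, $g=1$, $p_1=p_2=(1-\varepsilon^2)/2$, $f_1=1$ and $f_2=\varepsilon$. As $\varepsilon\to0$,
$$\nu_1\to1,\qquad\omega_1\sim(\varepsilon/2)^{1/3},\qquad\omega_{13}=\varepsilon^{2/3}.$$
The limiting error of the naive estimator therefore exceeds that of the maximum likelihood estimator by a factor of order at least $\varepsilon^{-1/3}$. The bound in Theorem 3(ii) exceeds the earlier lower bound by a factor of order $\varepsilon^{-1/3}$.

## 4. Consequences for pointwise confidence intervals

By Corollary 1, for $K\ge2$ there are no scale function $c(p,f,g)$ and table $z_\alpha$ such that $\hat F_{n1}(t_0)\pm n^{-1/3}c\,z_\alpha$ has asymptotic coverage exactly $1-\alpha$ for all levels and all parameters. The obstacle anticipated by Maathuis & Hudgens (2011) is therefore real.

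The next result quantifies the price of avoiding it through the naive estimator. Coverage under $F_n^\pm$ refers to the parameter $F^\pm_{nk}(t_0)$, and $|I_n|$ denotes the length of an interval $I_n$.

**Corollary 2.** *Let $F_n^\pm$ be the sequences constructed for Theorem 3(ii).*

(i) *If $I_n$ has asymptotic coverage at least $0.95$ under both $F_n^+$ and $F_n^-$, then*
$$\liminf_{n\to\infty}\mathrm{pr}_{F_0}(n^{1/3}|I_n|\ge1.34\,\Omega_k)\ge0.72 .$$

(ii) *There is an absolute constant $x$ such that $\hat F_{nk}(t_0)\pm x\Omega_kn^{-1/3}$ has asymptotic coverage at least $0.95$ under $F_0$, $F_n^+$ and $F_n^-$.*

(iii) *If $I_n$ contains $\tilde F_{nk}(t_0)$ and has asymptotic coverage at least $0.95$ under $F_0$, then for every $y>0$,*
$$\liminf_{n\to\infty}\mathrm{pr}_{F_0}(n^{1/3}|I_n|\ge y\nu_k)\ge\mathrm{pr}(|Z|>y)-0.05 .$$

The interval in (ii) involves unknown parameters and serves as a benchmark. Part (iii) applies to the naive likelihood ratio intervals. They are longer than the benchmark by a factor of order at least $\nu_k/\Omega_k$, which is unbounded by Example 1. On the other hand, considering $j=K+1$ gives
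$$(\nu_k/\omega_k)^3\le\max(4,\,1/p_{K+1}).$$
So the naive estimator can fall far short of the lower bound only when few subjects are still event-free at $t_0$.

## 5. Remaining questions

We have not shown that the limit differs from a multiple of $Z$ at every parameter value, and we have not computed $r_0$. Our results do not rule out a pivot based on a random normalization, or on the likelihood ratio for the full data.

## Appendix 1

### Proofs

**Proof of Lemma 1.** Let $\Gamma=D^h-D$. This function is locally Lipschitz, with $\Gamma'=A(h-u)$ almost everywhere. By (1), as measures,
$$\Gamma^Tdu=-(D^h)^Td\hat F-D^Td\hat F^h\le0 .$$

Choose $T_0$ so that $h$ vanishes outside $[-T_0,T_0]$, and let $N=\Gamma^T\Sigma\Gamma/2$. Outside this interval $N$ has right derivative $-\Gamma^Tu$, and
$$d(-\Gamma^Tu)=u^TAu\,dt-\Gamma^Tdu\ge0 .$$
So $N$ is convex on each of the two outer half-lines.

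The family $\{D(t)\}$ is tight by stationarity, and $\{D^h(t)\}$ is then tight by absolute continuity. Hence, almost surely, $N$ does not tend to infinity in either direction. Convexity now gives
$$\Gamma(T)^Tu(T)\ge0\ge\Gamma(-T)^Tu(-T),\qquad T>T_0 . \tag{A1}$$

Put $u^\circ=F^\circ-\hat F$, and take $T>T_0$ so large that $u^\circ$ is supported in $(-T,T)$. Integration by parts yields
$$\int_{-T}^T(u^\circ-u)^TA(h-u)\,dt=-\big[\Gamma^Tu\big]_{-T}^T-\int_{(-T,T]}\Gamma^TdF^\circ+\int_{(-T,T]}\Gamma^Td\hat F^h\le\int D^TdF^\circ .$$
Here we used (A1), the inequality $-\Gamma\le D$, and $\Gamma^Td\hat F^h=-D^Td\hat F^h\le0$.

For $F^\circ=\hat F$ the right-hand side is zero. The Cauchy–Schwarz inequality and $T\to\infty$ then give $\|u\|\le\|h\|$. For general $F^\circ$, let $T\to\infty$ and use
$$\langle u^\circ-u,h-u\rangle=\|h-u\|^2-\langle h-u^\circ,h-u\rangle\ge\tfrac12\|h-u\|^2-\tfrac12\|h-u^\circ\|^2 .\qquad\square$$

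**Proof of Lemma 2.** Regard $\xi=\langle\phi,e\rangle$ as a function of $W$, and let $\xi_M$ be its truncation to $[-M,M]$. By Lemma 1, shifting $W$ by $\int_0^\cdot h$ changes $\xi_M$ by at most $\|\phi\|\,\|h\|$, almost surely.

Take an orthonormal basis $h^{(1)},h^{(2)},\dots$ for $\langle\cdot,\cdot\rangle$ consisting of bounded, compactly supported functions. The variables $N_i=\int(h^{(i)})^TA\,dW$ are independent standard normal and generate $W$. Also, $W-\sum_{i\le m}N_i\int_0^\cdot h^{(i)}$ is independent of $N_1,\dots,N_m$. It follows that $E(\xi_M\mid N_1,\dots,N_m)=\chi(N_1,\dots,N_m)$, where for each $y\in\mathbb R^m$,
$$|\chi(x+y)-\chi(x)|\le\|\phi\|\,|y|\quad\text{for almost every }x .$$
Mollification shows that $\chi$ has a $\|\phi\|$-Lipschitz version. Gaussian concentration (Boucheron et al., 2013, Theorem 5.5) and martingale convergence give
$$E\exp\{\lambda(\xi_M-E\xi_M)\}\le\exp(\lambda^2\|\phi\|^2/2).$$
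Since $\xi$ is finite almost surely, the means $E\xi_M$ stay bounded. The inequality therefore passes to $\xi$, and it implies $\mathrm{var}(\xi)\le\|\phi\|^2$.

If $v$ has nonnegative entries, then $v^T\hat F$ is nondecreasing, so for $b>0$,
$$v^TL\le b^{-1}\int_0^bv^Te(t)\,dt+b\,v^Tf/2 .$$
The first term is $\langle\phi,e\rangle$ with $\phi=b^{-1}\Sigma v1_{[0,b]}$, for which $\|\phi\|^2=v^T\Sigma v/b$. By symmetry, $v^TL$ is therefore integrable with mean zero. Stationarity gives $Ee(t)=0$, and Fubini's theorem gives $E\xi=0$. Finally, (3) follows from the last display and symmetry on taking $b=(v^T\Sigma v)^{1/3}(v^Tf)^{-2/3}$. $\square$

We shall repeatedly use the following consequence of $Ee(t)=0$:
$$E\{\hat F_j(t)-\hat F_j(s)\}=f_j(t-s). \tag{A2}$$

**Proof of Lemma 3.** If $D_1$ has no zero in $[s,s+b]$, then $\hat F_1$ is constant there, so $e_1(s)-e_1(s+b)=f_1b$. Markov's inequality gives the first claim.

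Let $s_1<0<t_1$ be the zeros of $D_1$ nearest to the origin. Let $s^*<0<t^*$ be the nearest points at which $V^*$ touches its convex minorant. Put $U=V^*-\beta\hat H_\bullet$, so that $\sigma^2D_1=U-\hat H_1$. Write $U[s,t]=\{U(t)-U(s)\}/(t-s)$, and similarly for other functions.

The tangent to $\hat H_1$ at the origin lies below $U$ and meets it at $s_1$ and $t_1$. The analogous statement holds for $V^*$ and its minorant. Hence
$$U[s^*,t_1]\le L_1\le U[s_1,t^*],\qquad V^*[s_1,t^*]\le e^*(0)\le V^*[s^*,t_1].$$
By convexity, $\hat H_\bullet[s_1,t^*]\ge\hat F_\bullet(s_1)$ and $\hat H_\bullet[s^*,t_1]\le\hat F_\bullet(t_1)$. Therefore
$$\beta\hat F_\bullet(s_1)\le e^*(0)-L_1\le\beta\hat F_\bullet(t_1),$$
and so $|\rho|\le\hat F_\bullet(t_1)-\hat F_\bullet(s_1)$. Take $\mathcal B=\{s_1\ge-b,\ t_1\le b\}$ and apply (A2). $\square$

**Proof of Lemma 4.** Let $h$ be supported in $(-M,M)$. Put $h^x(t)=xh(t/x)$, so that $\|h^x\|^2=x^3\|h\|^2$, and let $x\to\infty$. We apply Lemma 1 to $h^x$ with the time-changed process
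$$F_k^\circ(t)=\hat F_k\{t+h_k^x(t)/f_k\}.$$
This process is nondecreasing and right-continuous, and equals $\hat F_k$ for $|t|\ge Mx$.

The $k$th component of $F^\circ-\hat F-h^x$ is $e_k\{t+h^x_k(t)/f_k\}-e_k(t)$. By stationarity, $E\|F^\circ-\hat F-h^x\|^2=O(x)$. Next,
$$D(t)=D(0)+A\Big\{W(t)-\int_0^te\Big\},$$
so $\sup_{|t|\le Mx}|D(t)|=O_p(x)$. The increase of $F^\circ_k$ over $[-Mx,Mx]$ is $O_p(x)$ by (A2). Thus $\int D^TdF^\circ=O_p(x^2)$, and Lemma 1 gives
$$\|\hat F^{h^x}-\hat F-h^x\|=O_p(x).$$

Fix a small $\eta>0$. For $t\ge0$ we have $f_1t+h_1^x(t)\ge xh_1(0)$. Monotonicity and the Cauchy–Schwarz inequality give
$$\hat F_1^{h^x}(\eta x)\ge\frac1{\eta x}\int_0^{\eta x}\hat F_1^{h^x}(t)\,dt\ge xh_1(0)-O_p(x^{1/2}).$$
So the event $\mathcal E_x=[\hat F_1^{h^x}(\eta x)>x\{h_1(0)-\eta\}]$ has probability tending to one. By the Cameron–Martin formula, for a standard normal variable $N_x$,
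$$\mathrm{pr}\big[\hat F_1(\eta x)>x\{h_1(0)-\eta\}\big]=E\big\{1_{\mathcal E_x}\exp(-\|h^x\|N_x-\|h^x\|^2/2)\big\}\ge\{\tfrac12-o(1)\}\exp(-x^3\|h\|^2/2).$$
The inequality follows by restricting to $N_x\le0$. By stationarity, the left-hand side is $\mathrm{pr}(L_1>y)$ with $y=x\{h_1(0)-\eta(1+f_1)\}$. Let $x\to\infty$ and then $\eta\to0$. $\square$

**Proof of Theorem 1.** By scaling we may take $g=f_1=1$, so that $f_\bullet=r$. We assume $r\le1/2$. Constants below may depend on $p$ and on the exponents $q$ and $\eta$, but not on $f_2,\dots,f_K$.

*Step 1: the variance.* By (3), the variables $L_1$, $e^*(0)$ and $\rho$ have bounded moments of every order, and $\|L_\bullet\|_q=O(r^{1/3})$. If $U$ and $U'$ have bounded moments of every order, then splitting on the event $|U'|\le r^{-\eta}$ gives
$$E|UU'|\le r^{-\eta}E|U|+O(r)\qquad\text{for each }\eta>0. \tag{A3}$$

Lemma 3, with $b=r^{-\eta}$ and $q$ large, gives $E|\rho|=O(r^{1-\eta})$. Since $L_1=e^*(0)-\beta L_\bullet+\rho$, it follows from (A3) that $L_1-e^*(0)\to0$ in mean square. This proves (i). It also follows that
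$$EL_1^2=Ee^*(0)^2-2\beta E\{e^*(0)L_\bullet\}+O(r^{2/3}).$$

To bound the cross term we use joint stationarity. For any $b>0$,
$$E\{e^*(0)L_\bullet\}=E\Big\{L_\bullet\,\frac1b\int_0^be^*(t)\,dt\Big\}+\frac1b\int_0^bE\big[e^*(t)\{e_\bullet(t)-e_\bullet(0)\}\big]\,dt .$$
Lemma 2, applied to the one-dimensional process $e^*$, shows that the first term is $O(r^{1/3}b^{-1/2})$. By (A2), $E|e_\bullet(t)-e_\bullet(0)|\le2rb$ for $0\le t\le b$. So by (A3) the second term is $O(r^{1-\eta}b+r)$.

Choose $b=r^{-4/9}$ and $\eta<1/18$. Both terms are then $O(r^{5/9-\eta})=o(r^{1/2})$. Since $f^*=1+\beta r$,
$$EL_1^2=(4\sigma^2)^{2/3}E(Z^2)\{1+o(r^{1/2})\}. \tag{A4}$$

*Step 2: the tail.* For $\delta>0$ let $\psi(t)=\max(\delta-r|t|,0)$, and define
$$h_1(t)=\beta\psi(t)+\max\{1-(1-r)t,0\}\,1(t\ge0),\qquad h_j=-f_j\psi/r\quad(2\le j\le K).$$
The only jump is an upward jump of $h_1$ at zero, and the slopes of $h_k$ are at least $-f_k$. So Lemma 4 applies.

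Completing the square writes $h^TAh$ as $\sigma^{-2}(h_1+\beta h_\bullet)^2$ plus a quadratic form in $h_2,\dots,h_K$ whose coefficients depend only on $p$. Since $h_\bullet=-\psi$ and $\int\psi^2=2\delta^3/(3r)$, there is an $M=M(p)>0$ such that
$$3\sigma^2\|h\|^2\le(1-r)^{-1}+M\delta^3/r .$$
Take $\delta=\kappa r^{1/2}$, where $M\kappa^2=\beta$. Then
$$3\sigma^2\|h\|^2\le1+\beta\kappa r^{1/2}+2r,\qquad h_1(0)^3\ge1+3\beta\kappa r^{1/2}.$$
For all sufficiently small $r$, therefore,
$$h_1(0)^3/\|h\|^2\ge3\sigma^2(1+\beta\kappa r^{1/2}). \tag{A5}$$

*Step 3: comparison.* Suppose that $L_1$ is distributed as $cZ$. By symmetry and (A4) we may take $c>0$. Lemma 4 and (2) give $2/(3c^3)\le\|h\|^2/\{2h_1(0)^3\}$. With (A5), this implies
$$c^3\ge4\sigma^2(1+\beta\kappa r^{1/2}).$$
But (A4) gives $c^3=4\sigma^2\{1+o(r^{1/2})\}$. These statements are incompatible once $r$ is below some $r_0(p)>0$. $\square$

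**Proof of Theorem 2.** Here $\beta\to1$, $\sigma^2=\varepsilon\beta$ and $4\sigma^2f^*\to c_1^3$. Also $\Sigma_{11}\le K$, and the covariance matrix of $(W_2,\dots,W_K)$ is $I-\varepsilon11^T$.

Apply (3) to $v=(1,\beta,\dots,\beta)^T$ and to the unit vectors with $j\ge2$. This shows that $L_1+\beta L_\bullet$ and $L_2,\dots,L_K$ have bounded moments of every order. Hence so does $L_1$.

Lemma 3 with $b=\varepsilon^{1/2}$ now gives $\rho\to0$ in probability, and so
$$L_+-e^*(0)\to0\quad\text{in probability}. \tag{A6}$$
It also shows that every fixed interval contains a zero of $D_1$ with probability tending to one.

We construct all the models on one probability space from independent standard two-sided Brownian motions $B_1,\dots,B_K$. Use $B_1$ for $V^*$, and put
$$(W_2,\dots,W_K)^T=(I-\varepsilon11^T)^{1/2}(B_2,\dots,B_K)^T .$$
For $j\ge2$, $V_j$ then converges locally uniformly to $V_j^0(t)=B_j(t)+f_jt^2/2$. Let $L_j^0$ be the slope at zero of the convex minorant of $V_j^0$. It is distributed as $c_jZ$. We show that $L_j\to L_j^0$ in probability.

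Put $R=V-\hat H$. The form of $A$ gives $D_j=R_j+R_+/\varepsilon$ and $D_1=\varepsilon R_1/p_1+R_+/\varepsilon$. Hence
$$V_j=\hat H_j+D_j-D_1+\varepsilon R_1/p_1 . \tag{A7}$$

Fix $y$ and let $T=\inf\{t:\hat F_j(t)>y\}$. Since $E|e_j(t)|$ is bounded and $\hat F_j$ is monotone, $T=O_p(1)$. The point $T$ minimizes $\hat H_j(t)-yt$. It also lies in the support of $d\hat F_j$, so $D_j(T)=0$. For every zero $t$ of $D_1$, (1) and (A7) therefore give
$$V_j(T)-yT\le V_j(t)-yt+\varepsilon\{R_1(T)-R_1(t)\}/p_1 .$$

Now $R_1(t)-R_1(0)=W_1(t)-\int_0^te_1$ is $O_p(1)$ uniformly on compact sets, and the zeros of $D_1$ become dense. It follows that, for every $M$,
$$V_j^0(T)-yT\le\min_{|t|\le M}\{V_j^0(t)-yt\}+o_p(1).$$
The continuous process $V_j^0(t)-yt$ almost surely has a unique minimizer $\tau$, and $\tau\ne0$ almost surely. So $T\to\tau$ in probability.

We have $\{T<0\}\subset\{L_j>y\}\subset\{T\le0\}$, and $\{\tau<0\}=\{L_j^0>y\}$ up to a null set. Thus the symmetric difference of $\{L_j>y\}$ and $\{L_j^0>y\}$ has probability tending to zero. This holds for every $y$, so $L_j\to L_j^0$ in probability.

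The variables $e^*(0),L_2^0,\dots,L_K^0$ are independent, and $e^*(0)\to c_1Z$ in distribution. Together with (A6), this proves the joint convergence. The statement about $L_1=L_+-L_\bullet$ follows from the symmetry of $Z$ and the moment bounds. $\square$

**Proof of Theorem 3.** *Part* (i). Let $S=\mathrm{sign}(L_k)$ and $h(t)=E\{Se(t)\}$, so that $h_k(0)=E|L_k|$. It suffices to show that $h\in\mathcal H$. By symmetry $ES=0$. For $s<t$, (A2) then gives
$$|h_j(t)-h_j(s)|=\big|E[S\{\hat F_j(t)-\hat F_j(s)\}]\big|\le f_j(t-s).$$
For $\phi=h1_{[-M,M]}$, Lemma 2 gives
$$\|\phi\|^2=\langle\phi,h\rangle=E(S\langle\phi,e\rangle)\le\|\phi\| .$$
Letting $M\to\infty$ shows that $\|h\|\le1$.

*Part* (iii). Put $h_{K+1}=-h_+$. Then $\sum_{j=1}^{K+1}h_j=0$ and
$$\|h\|^2=g\sum_{j=1}^{K+1}p_j^{-1}\int h_j^2 .$$

For the lower bound, fix $j\ne k$. Take $h_k(t)=-h_j(t)=\max\{\delta-\min(f_k,f_j)|t|,0\}$, with all other components zero. Then $\|h\|^2\le4\delta^3/(3\omega_{kj}^3)$, which is less than one for $\delta=0.9\,\omega_{kj}$.

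For the upper bound, let $h\in\mathcal H$. For $j\le K+1$ define
$$m_j(b)=\frac1b\int_0^bh_j,\qquad d_j(b)=m_j(b)-m_j(2b)=\frac1{2b}\int_0^b\{h_j(t)-h_j(t+b)\}\,dt .$$
The Lipschitz condition and the Cauchy–Schwarz inequality give
$$|d_j(b)|\le\mu_j(b)=\min[f_jb,\{p_j/(gb)\}^{1/2}].$$
Since $\sum_jd_j=0$,
$$|d_k|\le\min\Big(\mu_k,\sum_{j\ne k}\mu_j\Big)\le\sum_{j\ne k}\min(\mu_k,\mu_j).$$

The function $\min(\mu_k,\mu_j)$ increases linearly to its maximum $\omega_{kj}$ and then decreases as $b^{-1/2}$. Its sum over $b=2^i$, $i\in\mathbb Z$, is therefore at most $\{2+(1-2^{-1/2})^{-1}\}\omega_{kj}<6\omega_{kj}$. Finally, $m_k(b)\to h_k(0)$ as $b\to0$, and $m_k(b)\to0$ as $b\to\infty$. Hence
$$h_k(0)=\sum_{i\in\mathbb Z}d_k(2^i)\le6K\omega_k .$$

*Part* (ii). Choose $h\in\mathcal H$ with $h_k(0)$ close to $\Omega_k$. Its components are Lipschitz and square integrable, so they tend to zero at infinity. Soft-threshold them at a small level, mollify, and multiply by a constant slightly below one. This gives a smooth, compactly supported member of $\mathcal H$ with $\sup|h_j'|<f_j$ and with $h_k(0)$ still as close to $\Omega_k$ as we wish.

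Replace $h(t)$ by $xh(t/x)$, with $x=0.55^{2/3}>0.671$. We then have
$$\|h\|\le0.55,\qquad0.67\,\Omega_k\le h_k(0)\le\Omega_k .$$
Define
$$F_n^\pm(t)=F_0(t)\pm n^{-1/3}h\{n^{1/3}(t-t_0)\},$$
and leave $G$ unchanged. For large $n$ these are cumulative incidence functions in the smooth model, because the derivatives of $F_0$ are continuous at $t_0$.

The multinomial probabilities are bounded away from zero near $t_0$. A second-order expansion and the Lindeberg theorem show that the log likelihood ratio of $F_n^\pm$ to $F_0$ is
$$\pm S_n-\|h\|^2/2+o_p(1),\qquad S_n\to N(0,\|h\|^2), \tag{A8}$$
under $F_0$. This gives contiguity. It also shows that the two sampling distributions $P_n^\pm$ satisfy $\int\min(dP_n^+,dP_n^-)\to2\Phi(-\|h\|)$, where $\Phi$ is the standard normal distribution function.

The two values of the parameter differ by $2n^{-1/3}h_k(0)$. By the triangle inequality, the larger of the two risks is at least $n^{-1/3}h_k(0)\int\min(dP_n^+,dP_n^-)$. The result follows since $0.67\times2\Phi(-0.55)>0.39$. $\square$

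**Proof of Corollary 2.** Consider $F_0$ together with either $F_n^+$ or $F_n^-$. By (A8) and the Neyman–Pearson lemma, events with limiting probability at most $a$ under one member of this pair have limiting probability at most $\Phi\{\Phi^{-1}(a)+0.55\}$ under the other.

For (i), take $a=0.05$. Under $F_0$, the interval misses each of $F^\pm_{nk}(t_0)$ with limiting probability less than $0.14$. These two points are at least $1.34\,\Omega_kn^{-1/3}$ apart.

For (ii), Theorem 3(i) and Markov's inequality show that the event
$$n^{1/3}|\hat F_{nk}(t_0)-F_{0k}(t_0)|\ge(x-1)\Omega_k$$
has limiting probability at most $1/(x-1)$ under $F_0$. Choose $x$ so that $\Phi[\Phi^{-1}\{1/(x-1)\}+0.55]\le0.05$, and recall that $h_k(0)\le\Omega_k$.

For (iii), whenever $I_n$ covers $F_{0k}(t_0)$ we have $|I_n|\ge|\tilde F_{nk}(t_0)-F_{0k}(t_0)|$. After multiplication by $n^{1/3}$, the right-hand side converges in distribution to $\nu_k|Z|$. $\square$
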